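# Gibbs Thompson Sampling on Symmetric α-Stable Bandits: One Sweep per Round Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubey and Pentland implement Thompson Sampling for symmetric $\alpha$-stable rewards with a Gibbs sampler, and state a Bayes regret of $\tilde O((KT)^{1/(1+\epsilon)})$ for $\epsilon<\alpha-1$. We determine how far this approach can go. With one Gibbs sweep per arm per round, the worst-case regret is $\tilde O(\sqrt{KT})$, and the asymptotic regret matches the Lai–Robbins lower bound, constant included. This holds although the posterior can trap the chain for exponentially many sweeps. The reason is a new integral inequality for stable densities. We also prove a lower bound showing that such an inequality is needed. For any polynomial sweep budget, an arbitrarily small Gaussian contamination of the stable law can force regret $T^{1-\zeta}$, for any $\zeta>0$, even with the correct prior and likelihood.

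## 1 Introduction

Thompson Sampling (TS) plays the arm whose posterior sample is largest. With exact samples, it is asymptotically optimal for one-parameter exponential families [KKM13]. Outside conjugate models the samples usually come from a Markov chain, and the regret then depends on how the chain moves.

Symmetric $\alpha$-stable rewards are a natural example. Dubey and Pentland [DP19] write them as scale mixtures of normals and run a fixed number of Gibbs iterations per round. Their analysis treats the output as an exact posterior draw.

The obstacle to analysing the chain itself is multimodality. A cluster of low outliers can hold the best arm's chain behind a valley of the posterior. The arm is then not played, so no new data remove the valley. Such a trap is exponentially unlikely in the number of observations, but it lasts exponentially long. The regret depends on which exponent is larger.

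Our contributions are as follows.

1. We prove an inequality that decides this comparison for every $\alpha\in(1,2)$.
2. We deduce that one sweep per round gives $\tilde O(\sqrt{KT})$ regret and attains the Lai–Robbins constant.
3. For a general class of heavy-tailed scale mixtures, we prove matching upper and lower bounds on the regret exponent under polynomial sweep budgets.
4. We construct noise laws, arbitrarily close to a stable law, on which a prescribed polynomial budget gives nearly linear regret.

Section 2 fixes the setting, Section 3 gives the algorithm and its analysis, and Section 4 gives the example. Related work follows. Complete proofs of the theorems are in the Appendix.

## 2 Preliminaries

### 2.1 Thompson Sampling

There are $K\ge2$ arms. Arm $k$ returns independent copies of $\mu_k+X$, where $X$ has a known even density $f$. As in the theorems of [DP19], the means lie in $\Theta=[-M,M]$. The priors are independent normals $\mathcal N(\mu_k^0,\sigma^2)$ restricted to $\Theta$, with $\mu_k^0\in\Theta$.

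Let $a_t$ be the arm played in round $t$, and let $n_k(t)$ count the pulls of arm $k$ before that round. With $\Delta_k=\max_j\mu_j-\mu_k$, the regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_{a_t}$. The Bayes regret is its average over the prior. Write
$$d(\Delta)=\mathbb E\log\frac{f(X)}{f(X+\Delta)},\qquad C^*(\mu)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{d(\Delta_k)}.$$

**Fact 1** ([LR85]). *For the densities considered below, a policy with regret $T^{o(1)}$ at every $\mu\in(-M,M)^K$ satisfies $\liminf R(T)/\log T\ge C^*(\mu)$ at every such $\mu$.*

### 2.2 α-Stable Distributions

Let $f_\alpha$ be the density with characteristic function $e^{-|\sigma t|^\alpha}$, where $1<\alpha<2$. For $0<\beta<1$, let $Z_\beta>0$ have Laplace transform $e^{-t^\beta}$. Below, $N$ is standard normal, $\mathsf E$ is standard exponential, and the variables on each right-hand side are independent.

**Fact 2** ([Zol86]). *We have $f_\alpha(x)\asymp(1+|x|)^{-1-\alpha}$, and $X\overset d=\sigma\sqrt{2Z_{\alpha/2}}\,N$ for $X\sim f_\alpha$. Also $Z_{\beta\gamma}\overset d=Z_\beta Z_\gamma^{1/\beta}$, and $1/Z_{1/2}$ is a gamma variable of shape $1/2$.*

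**Fact 3** ([Kan75]). *For $\vartheta$ uniform on $(0,\pi)$,*
$$Z_\beta^\beta\overset d=\mathsf E^{\beta-1}A(\vartheta),\qquad A(u)=\frac{\sin^\beta(\beta u)\,\sin^{1-\beta}((1-\beta)u)}{\sin u}.$$

**Fact 4** ([Ibr56]). *The convolution of a unimodal density with a log-concave density is unimodal.*

## 3 Gibbs Thompson Sampling

### 3.1 Scale Mixtures of Normals

Suppose $X=N/\sqrt W$ for an independent precision $W>0$. Call its density $f$ **regular** if $\mathbb Ee^{cW}<\infty$ for some $c>0$, and $f(x)\asymp(1+|x|)^{-p}$ for some $p>2$. We assume this throughout. Lemma 2 shows that $f_\alpha$ is regular.

For $a,b>0$, define
$$\Gamma_s(a,b)=\int f(x-a)\left(\frac{f(x+b)}{f(x)}\right)^sdx .$$
This is the $s$-th moment of the likelihood ratio between a trap at $\mu-a-b$ and a valley at $\mu-a$, when the true mean is $\mu$.

As a function of $s\ge0$, $\Gamma_s(a,b)$ is convex and unbounded. It starts at $1$ with slope $d(a)-d(a+b)$, which is negative by (3) below. Hence it equals $1$ at a unique $s=\rho(a,b)>0$, and it is below $1$ exactly when $0<s<\rho(a,b)$. Put $\rho=\inf_{a,b>0}\rho(a,b)$.

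### 3.2 Posterior Sampling

For an arm with rewards $r_1,\dots,r_n$ and current state $\theta$, a **sweep** has two steps [GK99, DP19].

1. Independently for $i\le n$, draw $W_i$ from the law of $W$ given $X=r_i-\theta$.
2. Put $D=\sigma^{-2}+\sum_iW_i$. Draw the new state from $\mathcal N\big((\sigma^{-2}\mu^0+\sum_iW_ir_i)/D,\ 1/D\big)$ restricted to $\Theta$.

> **Algorithm 1: Gibbs-TS($q$), for $q\ge1$.** Start each arm $k$ in state $\mu_k^0$. In round $t$, apply $Q_t=\lceil t^{q-1}\rceil$ sweeps to every arm, and call the resulting states $\theta_k(t)$. Play $a_t=\arg\max_k\theta_k(t)$ and store the reward.

This is the routine of Section 3.2 of [DP19] with two changes: idle arms are also swept, and the prior is restricted to $\Theta$. For $q=1$, round $t$ uses $t-1$ latent draws in total. We make no claim about Algorithms 2 and 3 of [DP19], which refresh only the newest latent variable.

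### 3.3 Regret Analysis

**Theorem 1 (Regret Bound).** *Let $f=f_\alpha$ with $1<\alpha<2$. Then Gibbs-TS(1) satisfies the following.*

*(a) For all $T\ge K$ and $\mu\in\Theta^K$, with $C$ depending only on $\alpha,\sigma,M$,*
$$R(T)\le C\left(\sqrt{KT\log T}+\sqrt{T\log^3T}\right).$$

*(b) For every $\mu\in(-M,M)^K$, $\ \lim_{T\to\infty}R(T)/\log T=C^*(\mu)$.*

Part (a) holds for every instance, so it also bounds the Bayes regret. It lowers the exponent $1/(1+\epsilon)>1/\alpha$ of [DP19] to $1/2$. By Fact 1, part (b) cannot be improved, whatever computation is allowed. Both parts rest on the following inequality.

**Theorem 2 (Barrier Inequality).** *For $1<\alpha<2$ and all $a,b>0$,*
$$\int\frac{f_\alpha(x-a)\,f_\alpha(x+b)}{f_\alpha(x)}\,dx<1 .$$

*Proof sketch of Theorems 1 and 2.* The inequality holds whenever $(1/f(x)-1/f(0))/x$ is nondecreasing for $x>0$. We verify this for $f_\alpha$ by comparison with the Cauchy law. The Cramér–Rao inequality bounds the time to leave a trap by the ratio of the posterior at the trap to the posterior in the valley. After $n$ pulls, this ratio has mean at most $C\Gamma_1(a,b)^n$. Summing over $n$ bounds the time lost.

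### 3.4 A Lower Bound for General Mixtures

**Theorem 3 (Regret Exponent).** *Let $f$ be regular, $q\ge1$ and $\zeta>0$. Then Gibbs-TS($q$) satisfies the following.*

*(a) If $q\rho(a,b)>1$ for all $a,b>0$, then $R(T)/\log T\to C^*(\mu)$ for every $\mu\in(-M,M)^K$.*

*(b) If $q\rho\le1$, then $R(T)=O(T^{1-q\rho+\zeta})$ on every instance.*

*(c) Let $K=2$ and fix $\mu_1^0,\mu_2^0,\sigma$. For all large $M$, there is a nonempty open set of instances on each of which $R(T)\ge T^{1-q\rho-\zeta}$ for all large $T$. The Bayes regret obeys the same lower bound.*

The worst regret exponent over all $M$ and all instances is therefore exactly $\max(0,1-q\rho)$. In particular, one sweep per round gives polynomial regret on some instance as soon as $\Gamma_1(a,b)>1$ for a single pair $(a,b)$.

*Proof sketch of (c).* We tilt the first $O(\log T)$ rewards of the best arm so that they build a trap around its chain. The second step of a sweep has a unimodal law, so the chain crosses a valley no faster than the posterior density there allows. A trap that survives $T^q$ sweeps arises with probability about $T^{-q\rho}$.

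## 4 An Example

Theorem 1 does not survive small perturbations of the noise law.

**Corollary 1.** *Fix $\alpha\in(1,2)$, $\lambda\in(0,1)$, $q\ge1$ and $\zeta\in(0,1)$. Let $\phi_\tau$ be the $\mathcal N(0,\tau^2)$ density, and let $f=(1-\lambda)f_\alpha+\lambda\phi_\tau$. If $\tau$ is small enough and $M$ is then large enough, two-armed Gibbs-TS($q$) has Bayes regret at least $T^{1-\zeta}$ for all large $T$.*

*Proof.* The density $f$ is regular. Put $s=\zeta/(2q)$, $w=\tau\log(1/\tau)$ and $a=2w$. We estimate
$$\Gamma_s(a,a)-1=\int f(x-a)\Big[\big(f(x+a)/f(x)\big)^s-1\Big]dx,$$
with constants independent of $\tau$.

For small $\tau$ and $|x|\ge w$, we have $f(x)\le(1+\tau)(1-\lambda)f_\alpha(x)\le C$. Since $\log f_\alpha$ is Lipschitz, the bracket is at least $-Cw$ there.

For $|x|<w$, we have $f(x-a)\le C$, so this region contributes at least $-Cw$.

For $|x+a|\le\tau$, we have $f(x-a)\ge c$ and $f(x+a)/f(x)\ge c/\tau$.

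Hence $\Gamma_s(a,a)-1\ge c\tau^{1-s}-Cw>0$ for small $\tau$. So $\rho<s$, and Theorem 3(c) applies with $\zeta/2$. ∎

Exact TS attains $C^*(\mu)$ on these same instances (Remark 1 in the Appendix). The loss is due entirely to the sampler.

## 5 Related Work

The closest work is [DP19], whose sampler comes from [GK99]. Under a moment assumption alone, the rate $T^{1/(1+\epsilon)}$ is unavoidable [BCL13]. Symmetric noise is known to permit $\tilde O(\sqrt T)$ regret through median-type estimators [ZHYW21, DKLP24]. What is new in Theorem 1 is that a single Gibbs sweep achieves this rate together with the optimal constant.

Mazumdar et al. [MPM+20] prove logarithmic regret for warm-started Langevin TS with a constant number of steps. They assume strong log-concavity, rescale the posterior, and do not obtain the Lai–Robbins constant. Phan et al. [PAD19] obtain linear regret from adversarially chosen approximations. Vashishtha and Maillard [VM26] obtain it for a Laplace approximation that tracks a local mode. In Corollary 1, by contrast, the chain is ergodic and has the exact posterior as its stationary law.

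Several proof devices are borrowed. The split into overestimation and underestimation follows [AG13]. Changing measure to make the best arm look bad is used in [FG21]. The link between Gibbs samplers and the EM algorithm is studied in [SR99], and data augmentation is analysed through isoperimetry in [LZ24]. Deriving unimodality from Facts 3 and 4 follows [Sim11].

## 6 Conclusion

For symmetric $\alpha$-stable rewards, the Gibbs framework of [DP19] reaches the Lai–Robbins limit with one sweep per round. This depends on the shape of the stable density, and fails for some nearby scale mixtures. Our results assume a known noise law and a known bound on the means, and we have not tracked how the constants depend on $M$.

## Appendix

### A. The Barrier Inequality

Theorem 2 follows from the next two lemmas. Put $H=1/f-1/f(0)$. This function is even and strictly increasing in $|x|$.

**Lemma 1.** *If $f$ is regular and $H(x)/x$ is nondecreasing on $(0,\infty)$, then $\Gamma_1(a,b)<1$ for all $a,b>0$.*

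*Proof.* Since $\Gamma_1$ is symmetric, assume $a\le b$. Put $\ell=a+b$ and
$$g(x)=f(x)f(x-\ell),\qquad D(x)=H(x)+H(x-\ell)-H(x-a)-H(x-b).$$
Both functions are symmetric about $\ell/2$. The integral $\int g(x)/f(x-u)\,dx$ equals $1$ for $u\in\{0,\ell\}$ and $\Gamma_1(a,b)$ for $u\in\{a,b\}$. Therefore
$$1-\Gamma_1(a,b)=\int_{-\infty}^{\ell/2}gD .$$
We establish three properties of $D$, using that a function $F$ is superadditive on $(0,\infty)$ whenever $F(x)/x$ is nondecreasing.

*(i) $D>0$ on $(0,\ell/2]$.* For $x\le a$, we have $H(\ell-x)>H(\ell-2x)\ge H(a-x)+H(b-x)$. For $a<x\le\ell/2$, we have $H(x)>H(x-a)$ and $H(\ell-x)>H(b-x)$.

*(ii) $\int_{-y}^{\ell/2}D\ge0$ for $y>0$.* The function $u\mapsto\int_{-y}^{\ell+y}H(x-u)\,dx$ is symmetric about $\ell/2$. On $[0,\ell/2]$ its derivative is $H(y+u)-H(\ell+y-u)\le0$. Hence $\int_{-y}^{\ell+y}D\ge0$, and the claim follows by symmetry.

*(iii) $\int_{-y}^yD\ge0$ for $y>0$.* This integral equals $F(a+b)-F(a)-F(b)$, where $F(u)=\int_{-y}^y(H(x-u)-H(x))\,dx$. It suffices to show that $F(u)/u$ is nondecreasing. By hypothesis, $H$ is almost everywhere a nonnegative mixture of the functions $|x|\mathbf 1\{|x|>r\}$, $r\ge0$. For one such function,
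$$F(u)=\begin{cases}u^2\,\mathbf 1\{y>r\},&0<u\le|y-r|,\\ u^2/2+uy-|y^2-r^2|/2,&|y-r|\le u\le y+r,\\ 2uy-(y^2-r^2)_+,&u\ge y+r.\end{cases}$$
Here $F(u)/u$ is continuous and nondecreasing on each piece, as required.

Now write $g(x)=g(-|x|)+[g(x)-g(-|x|)]$. The first term decreases in $|x|$, so it is a mixture of indicators of intervals $[-y,y]$. Its contribution is nonnegative, by (iii) for $y\le\ell/2$ and by (ii) for $y>\ell/2$. The second term vanishes for $x\le0$ and is positive on $(0,\ell/2]$. Its contribution is positive by (i). ∎

From now on, $\mathbb E_x$ denotes expectation given $X=x$. This conditioning reweights the law of $W$ by $\sqrt W e^{-Wx^2/2}$. Put $m(x)=\mathbb E_xW$.

**Lemma 2.** *For $1<\alpha<2$, the density $f_\alpha$ is regular and $H(x)/x$ is nondecreasing on $(0,\infty)$.*

*Proof.* Let $\beta=\alpha/2$, so that $W$ is proportional to $1/Z_\beta$. Let $V$ have the law of $W$ given $X=0$, rescaled to have mean one.

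*Step 1: comparison with the Cauchy law.* By Fact 2, $Z_\beta^{-1}Z_{1/\alpha}^{-1/\beta}$ is a gamma variable of shape $1/2$. Reweight the joint law by the square root of this product. The factors remain independent, and the product becomes exponential. Thus $VV'\overset d=\mathsf E$ for an independent $V'$ of mean one. Jensen's inequality gives
$$\mathbb E(V-w)_+\le e^{-w}\quad(w\ge0),\qquad \mathbb Ee^{V/2}\le2 .$$
The second bound and Fact 2 give regularity.

We have $f_\alpha(x)/f_\alpha(0)=g(z)$, where $g(z)=\mathbb Ee^{-zV}$ and $z=m(0)x^2/2$. The desired inequality $xH'\ge H$ reads
$$-2zg'(z)\ge g(z)(1-g(z)).\tag{1}$$

*Step 2: the range $0<z\le2$.* For $|\lambda|\le1$, let $\varphi(w)=(2zw-\lambda)e^{-zw}$, so that $\mathbb E\varphi(V)=-2zg'-\lambda g$. Its second derivative is $2z^3(w-w_0)e^{-zw}$, with $w_0=(4+\lambda)/(2z)$. Since $V$ and $\mathsf E$ have equal means,
$$\mathbb E\varphi(\mathsf E)-\mathbb E\varphi(V)=\int_0^\infty\varphi''(w)\big[e^{-w}-\mathbb E(V-w)_+\big]dw\le\int_{w_0}^\infty\varphi''(w)e^{-w}dw.$$
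Evaluating $\mathbb E\varphi(\mathsf E)$ and the last integral gives
$$(1+z)^2(-2zg'-\lambda g)\ge2z-\lambda(1+z)-2z^3e^{-(1+z)w_0}.\tag{2}$$
Take $\lambda=(z-1)/(z+1)$. The right side becomes $1+z-2z^3e^{-5/2-3/(2z)}$. This is at least $1$, because $2z^2\le8<e^{5/2}$. Hence
$$-2zg'\ge\lambda g+\frac1{(1+z)^2}=g(1-g)+\Big(g-\frac1{1+z}\Big)^2,$$
which proves (1) in this range.

*Step 3: the range $z\ge2$.* Write $\log\sin u=\log u-\sum_{k\ge1}c_ku^{2k}$, where all $c_k>0$. Then
$$\log A(u)=\text{const}+\sum_{k\ge1}c_k\big(1-\beta^{2k+1}-(1-\beta)^{2k+1}\big)u^{2k}$$
is increasing and convex. So $\log A(\vartheta)$ has a nonincreasing density on a half-line. The variables $\log\mathsf E$ and $\log|N|$ have log-concave densities. By Facts 2–4, $\log|X|$ is unimodal. Equivalently, $xf_\alpha(x)$ is unimodal on $(0,\infty)$.

For $\lambda=1$ and $z=2$, the right side of (2) is $1-16e^{-15/4}>0$. Thus $-2zg'>g$ at $z=2$, which says that $(xf_\alpha)'<0$ there. By unimodality, $-2zg'\ge g$ for all $z\ge2$, and (1) follows. ∎

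### B. Properties of the Gibbs Sampler

Here $f$ is any regular density. In this section and in the proof of Theorem 1(a), the constants $C,c>0$ depend only on $f,\sigma,M$ unless stated otherwise. Later they may also depend on the instance and other fixed parameters. They never depend on $n$, $t$ or $T$.

The conditional law of $W$ decreases stochastically in $|x|$, and $\mathbb E_xe^{Wx^2/4}=f(x/\sqrt2)/f(x)\le C$. By Cauchy–Schwarz,
$$\sup_x\mathbb E_xe^{cW(1+x^2)}<\infty .$$
Since $m'(x)=-x\operatorname{Var}_x(W)$, both $m$ and the score $\psi(x)=-f'(x)/f(x)=xm(x)$ are bounded and Lipschitz. For $b>0$,
$$d'(b)=\mathbb E\psi(X+b)=\int_0^\infty\psi(x)\big(f(x-b)-f(x+b)\big)dx>0.\tag{3}$$
Also $d'(b)/b\to\mathbb E\psi(X)^2>0$ as $b\to0$. Next,
$$\frac{1-\Gamma_1(a,b)}{ab}=\int\frac{f(x-a)-f(x)}a\cdot\frac{f(x)-f(x+b)}b\,\frac{dx}{f(x)}.\tag{4}$$
For $a,b\le2M$, both difference quotients are at most $Cf(x)$ in absolute value. So (4) extends continuously to $[0,2M]^2$. It is positive on both axes, since its value at $a=0$ is $d'(b)/b$.

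Fix an arm and its reward sequence $\mathbf r=(r_1,r_2,\dots)$. The arm is at **level** $n$ when it has been pulled $n$ times. Let $\pi_n$ be its posterior at that level, and $P_n$ the kernel of a sweep. Since $\psi$ is bounded, $\log\pi_n$ is $C(n+1)$-Lipschitz and $c\le\pi_{n+1}/\pi_n\le C$. On $L^2(\pi_n)$, the operator $P_n$ is a conditional expectation composed with its adjoint. It is therefore self-adjoint, with $0\le P_n\le I$.

**Lemma 3.** *The densities $\pi_n(\cdot)$ and $P_n(\theta,\cdot)$ lie between $e^{-C(n+1)}$ and $C(n+1)$, and*
$$P_n(\theta,\cdot)\le C(n+1)\,\pi_n(\cdot)/\pi_n(\theta).\tag{5}$$
*A sweep started from $\pi_n$ crosses a given point $u\in\Theta$ with probability at most $4M\pi_n(u)$.*

*Proof.* A density on $\Theta$ with an $L$-Lipschitz logarithm lies between $e^{-2ML}/(2M)$ and $L+1/(2M)$. This covers $\pi_n$. For the density $p(\cdot\mid\mathbf W)$ in the second step of a sweep, we may take $L=C+\sum_iW_i(|r_i-\theta|+2M)$, whose mean is at most $C(n+1)$. Averaging covers $P_n$, with Jensen's inequality for the lower bound. Reversibility then gives (5).

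The density $p(\cdot\mid\mathbf W)$ is unimodal, so one side of $u$ has conditional mass at most $2Mp(u\mid\mathbf W)$. In stationarity, consecutive states are independent draws from this density given $\mathbf W$. The crossing probability is thus at most $4M\,\mathbb Ep(u\mid\mathbf W)=4M\pi_n(u)$. ∎

**Lemma 4 (Escape).** *Let $-M<y<y'\le M$, and let $\Pi$ be multiplication by $\mathbf 1_{[-M,y]}$. Put*
$$O_n=\frac{\pi_n[-M,y]}{\pi_n(y,y']},\qquad S_n=\iint_{-M\le v\le u\le y'}\frac{\pi_n(v)}{\pi_n(u)}\,dv\,du,\qquad\Lambda_n(Q)=C\Big(1+O_n+\frac{nS_n}Q\Big).$$
*For every integer $Q\ge1$, $\ \|\Pi P_n^Q\Pi\|\le1-1/\Lambda_n(Q)$ on $L^2(\pi_n)$.*

*Proof.* Write $P=P_n$. The score of $\mathbf W$ given $\theta$ is $\sum_i(W_i-m(r_i-\theta))(r_i-\theta)$, and its variance is at most $Cn$. For bounded $h$, the Cramér–Rao and Jensen inequalities give
$$|(Ph)'|^2\le Cn\big(P(h^2)-(Ph)^2\big).$$
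Integrating gives $\|(Ph)'\|^2\le Cn\langle h,(I-P^2)h\rangle$.

Let $g=P^Qh$ and $\mathcal E=\langle h,(I-P^Q)h\rangle$. Apply the last bound to $P^{Q-1}h$. On $[0,1]$ we have $Qx^{2Q-2}(1-x^2)\le2(1-x^Q)$ and $(1-x^Q)^2\le1-x^Q$. The spectral theorem therefore gives
$$\|g'\|^2\le Cn\mathcal E/Q,\qquad\|h-g\|^2\le\mathcal E.$$

Suppose $h=\Pi h$. Then some $z\in(y,y']$ has $g(z)^2\le\mathcal E/\pi_n(y,y']$. For $v\le y$, Cauchy–Schwarz gives
$$(g(v)-g(z))^2\le\|g'\|^2\int_v^{y'}\frac{du}{\pi_n(u)}.$$
Writing $h=(h-g)+g(z)+(g-g(z))$ on $[-M,y]$, we obtain
$$\|h\|^2\le3\big(\mathcal E+O_n\mathcal E+S_n\|g'\|^2\big)\le\Lambda_n(Q)\,\mathcal E.$$
Since $\Pi P^Q\Pi$ is positive semidefinite, the norm bound follows. ∎

We next show that a sweep approximately follows a deterministic map. Let the rewards be i.i.d. from any law. If $h(r,\theta)$ is bounded and Lipschitz in $\theta$, uniformly in $r$, then Hoeffding's inequality on a grid of mesh $1/n$ gives
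$$\mathbb P\Big(\sup_{\theta\in\Theta}\Big|\frac1n\sum_{i\le n}h(r_i,\theta)-\mathbb Eh(r,\theta)\Big|>\eta\Big)\le C(n+1)e^{-cn\eta^2},\tag{6}$$
with constants depending on the bounds on $h$. Define
$$\bar m(\theta)=\mathbb Em(r-\theta),\qquad\mathcal M(\theta)=\theta+\mathbb E\psi(r-\theta)/\bar m(\theta).$$
A sweep from $\theta$ is **$\eta$-accurate** if it ends within $\eta$ of the projection of $\mathcal M(\theta)$ onto $\Theta$. Let $\chi_n(\eta)$ be the supremum over $\theta$ of the probability, given $\mathbf r$, that a level-$n$ sweep from $\theta$ is not $\eta$-accurate.

**Lemma 5.** *We have $\mathbb E\chi_n(\eta)\le C(n+1)e^{-cn\eta^2}$. The constants depend on the reward law only through a lower bound on $\min_\Theta\bar m>0$.*

*Proof.* We may assume that $\eta\le2M$ and that $n\eta^2$ exceeds a large constant. Fix a small $c'>0$. By (6), except with the stated probability, the empirical means of $m(r_i-\theta)$ and $\psi(r_i-\theta)$ are uniformly within $c'\eta$ of their expectations. Given $\mathbf r$ and $\theta$, Bernstein's inequality puts the averages of $W_i$ and $W_i(r_i-\theta)$ within $c'\eta$ of these empirical means, except with probability $4e^{-cn\eta^2}$.

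On these events $D\ge cn$, and the centre
$$\theta+\frac{\sigma^{-2}(\mu^0-\theta)+\sum_iW_i(r_i-\theta)}{D}$$
is within $\eta/2$ of $\mathcal M(\theta)$. The mode of the restricted normal is the projection of this centre. Moving any point a further distance $x$ from the mode multiplies its density by at most $e^{-Dx^2/2}$. The draw is thus within $\eta/2$ of the mode, except with probability $e^{-D\eta^2/8}$. ∎

Now take the true reward law, with mean $\mu\in\Theta$, and put $x=\theta-\mu$. Then $c\le\bar m\le C$ on $\Theta$, and
$$\mathcal M(\theta)-\mu=x-\frac{d'(x)}{\bar m(\theta)}=\frac{\mathbb E[Xm(X-x)]}{\bar m(\theta)}.$$
The last expression has the sign of $x$, because $m$ is even and nonincreasing on $[0,\infty)$. Also $d'(x)/x\ge c$ for $0<|x|\le2M$. So there is $c_0\in(0,1)$ with
$$0\le\frac{\mathcal M(\theta)-\mu}{\theta-\mu}\le1-c_0.\tag{7}$$

Given $\delta>0$, use accuracy $\eta=c_0\delta/2$, and choose $L$ with $2M(1-c_0)^L<\delta/2$. Then (7) has two consequences, whatever the levels of the sweeps.

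- **(P1)** Any $L$ consecutive accurate sweeps end at distance less than $\delta$ from $\mu$.
- **(P2)** An accurate sweep that starts above $\mu-\delta$ ends above $\mu-\delta$.

### C. Regret Analysis: Upper Bounds

Let arm 1 be optimal, and put $y=\mu_1-\epsilon$. A round is **low** if $\max_k\theta_k(t)\le y$. We may assume $y>-M$, since otherwise there are almost surely no low rounds. Let $U_n$ count the low rounds $t\le T$ in which arm 1 is at level $n$. Let $\xi_n$ be the state in which arm 1 enters that level.

Condition on arm 1's reward sequence and on the history up to this entry. Run the chain $Y_1,Y_2,\dots$ with kernel $P_n$ from $\xi_n$. Independently, continue the algorithm on the other arms alone. These two processes reproduce the true samples up to and including the round of arm 1's next pull.

Call a round **open** if all samples of the second process are at most $y$. Let $s_1<s_2<\cdots$ be the numbers of sweeps that $Y$ has completed at the open rounds. They are independent of $Y$. The $i$-th open round has index at least $i$, so $s_i-s_{i-1}\ge i^{q-1}$.

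If $Y_{s_i}>y$, the level has ended by the close of the $i$-th open round. Thus $U_n\ge j$ requires $Y_{s_1},\dots,Y_{s_j}\le y$. By (5) and Lemma 4, the conditional probability satisfies
$$\mathbb P(U_n\ge j\mid\cdot\,)\le\frac{C(n+1)}{\pi_n(\xi_n)}\prod_{i=2}^j\Big(1-\frac1{\Lambda_n(i^{q-1})}\Big).\tag{8}$$
Independence of the rewards also gives, for $-M\le v<u<\mu_1$ and $0<s\le1$,
$$\mathbb E\big(\pi_n(v)/\pi_n(u)\big)^s\le C\,\Gamma_s(\mu_1-u,u-v)^n.\tag{9}$$

**Proof of Theorem 1(a).** Put $\eta_n=C_1\sqrt{\log T/(n+1)}$, with $C_1$ large. Let $\mathcal G$ be the event on which both of the following hold.

- Every level-$n$ sweep of every arm up to round $T$ is $\eta_n$-accurate, for all $n$.
- For arm 1 and all $n\le T$, we have $\pi_n(\mu_1)\ge T^{-2}$ and $\big|\sum_{i\le n}\psi(r_i-\mu_1)\big|\le C_1\sqrt{n\log T}$.

Likelihood ratios against the true mean have expectation one, so $\mathbb E[1/\pi_n(\mu_1)]\le C$. Markov's inequality, Hoeffding's inequality and Lemma 5 then give $\mathbb P(\mathcal G^c)\le C/T$.

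Work on $\mathcal G$, and let $n=n_k(t)$. Iterating (7) over the last $\lfloor n/2\rfloor+1$ sweeps, all at levels at least $n/2$, gives
$$|\theta_k(t)-\mu_k|\le2M(1-c_0)^{n/2}+\sqrt2\,\eta_n/c_0\le C\eta_n.\tag{10}$$
In particular $|\xi_n-\mu_1|\le C\eta_n$. Since $\psi$ is Lipschitz,
$$\log\frac{\pi_n(\mu_1)}{\pi_n(\xi_n)}\le C+C\eta_n\sqrt{n\log T}+Cn\eta_n^2\le C\log T.$$
So $\mathcal G$ implies $\pi_n(\xi_n)\ge T^{-C}$. This last event is determined by the conditioning in (8). Summing the minimum of $1$ and (8) over $j$ yields
$$\mathbb E[U_n\mathbf 1_{\mathcal G}]\le C\log T\cdot\mathbb E\Lambda_n(1).$$

Take $y'=\mu_1$. Cauchy–Schwarz gives $\epsilon^2\le\pi_n(y,y']\int_y^{y'}du/\pi_n(u)$, and hence $O_n\le\epsilon^{-2}S_n$. By Theorem 2, the continuous function (4) is positive on all of $[0,2M]^2$. So $\Gamma_1(a,b)\le1-cab$ there, and (9) gives
$$\mathbb ES_n\le C\iint_{[0,2M]^2}e^{-cnab}\,da\,db\le\frac{C\log(n+2)}{n+1}.$$
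By (10), only levels with $n+1\le\min(T,C\epsilon^{-2}\log T)$ contain low rounds on $\mathcal G$. The total number $U(\epsilon)=\sum_nU_n$ therefore satisfies $\mathbb E[U(\epsilon)\mathbf 1_{\mathcal G}]\le C\epsilon^{-2}\log^3T$.

Finally,
$$\sum_{t\le T}\Delta_{a_t}\le\sum_{t\le T}|\theta_{a_t}(t)-\mu_{a_t}|+\int_0^{2M}U(\epsilon)\,d\epsilon.$$
On $\mathcal G$, the first sum is at most $C\sqrt{KT\log T}$ by (10). The integral contributes at most
$$\int_0^\infty\min\big(T,\ C\epsilon^{-2}\log^3T\big)\,d\epsilon\le C\sqrt{T\log^3T}$$
in expectation. The event $\mathcal G^c$ contributes $O(1)$. ∎

The asymptotic bounds need two further lemmas.

**Lemma 6.** *Let $0<s\le1/q$, and suppose $\Gamma_s(a,b)<1$ for all $a,b>0$. For fixed $\epsilon>0$, $\ \sum_n\mathbb EU_n\le CT^{1-sq}$.*

*Proof.* *Step 1: low rounds are rare at high levels.* Use (P1) and (P2) with $\delta=\epsilon$. Call a level **clean** if, for each $i\le L$, its sweeps with indices in $(s_i-L,s_i]$ are accurate. The $s_i$ are independent of $Y$. So, given $\mathbf r$, level $j$ is reached and is not clean with probability at most $L^2\chi_j$.

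Suppose that the $i$-th open round of a clean level $j$ is low. The earlier open rounds of that level are then low too. By (P1), we must have $i<L$, and then $s_i<L$. Hence all sweeps of the level up to this round are accurate, and (P2) gives $\xi_j\le y$. Arm 1 had the largest sample when it was pulled, so the last round of level $j-1$ was low.

If levels $n-L+1,\dots,n$ are clean and $U_n\ge1$, repeating this argument gives at least $L$ consecutive accurate sweeps that end in a low round. This contradicts (P1). By Lemma 5, $p_n=\mathbb P(U_n\ge1\mid\mathbf r)$ therefore satisfies
$$\mathbb E\sqrt{p_n}\le Ce^{-c_1n}\quad\text{for some }c_1>0.$$

*Step 2: the duration of a trap.* By (4), choose $a_0\in(0,\epsilon/2]$ such that $\Gamma_1(a_0,b)\le1-c$ for $b\in[\epsilon/2,2M]$. Take $y'=\mu_1-a_0$. The Lipschitz bound on $\log\pi_n$ gives $\pi_n(y,y']\ge c\pi_n(y')/(n+1)$. So (9) yields $\mathbb EO_n\le Ce^{-cn}$. Put
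$$B_n=\sup_{-M\le v\le u\le y'}\frac{\pi_n(v)}{\pi_n(u)}\ge1,\qquad V_n=O_n+B_n^{1/q}.$$
Since $S_n\le CB_n$, we have $\Lambda_n(i^{q-1})\le C(n+1)V_n$ for $i\ge V_n$. By (8) and Lemma 3, for $j\ge2V_n$,
$$\mathbb P(U_n\ge j\mid\mathbf r)\le\exp\Big(C(n+1)-\frac{cj}{(n+1)V_n}\Big).$$
Thus $\mathbb E[U_n^2\mid\mathbf r]\le C(n+1)^4\min(V_n,T)^2$. Cauchy–Schwarz and the bound $\min(B_n^{1/q},T)\le T^{1-sq}B_n^s$ give
$$\mathbb EU_n\le C(n+1)^2\Big(\mathbb EO_n+T^{1-sq}\,\mathbb E\big[B_n^s\sqrt{p_n}\big]\Big).$$

*Step 3: the height of a trap.* Split the supremum defining $B_n$ at $u-v=b_0$. Pairs with $u-v\le b_0$ contribute at most $e^{Cb_0(n+1)}$. For small $b_0$, this is at most $Ce^{c_1n/2}$, which Step 1 absorbs.

The pairs with $u-v\ge b_0$ form a compact set on which $\Gamma_s(\mu_1-u,u-v)\le1-c$. Their supremum is within a constant factor of the maximum over a net of $C(n+1)^2$ points. By (9), its $s$-th moment is at most $C(n+1)^2e^{-cn}$.

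Hence $\mathbb E[B_n^s\sqrt{p_n}]\le Ce^{-cn}$. Summing over $n$ proves the lemma. ∎

**Lemma 7.** *If $\mu_k<y$, the expected number of rounds $t\le T$ with $a_t=k$ and $\theta_k(t)>y$ is at most $(1+o(1))\log T/d(y-\mu_k)$.*

*Proof.* Fix $0<d_0<d(y-\mu_k)$, and choose $\delta>0$ with $d_0+d(\delta)<d(y-\mu_k)$. Use (P1) for arm $k$ with this $\delta$. By (3), (6) and Lemma 5, there is $c_2>0$ such that, with probability $1-Ce^{-cn}$, the arm's rewards satisfy
$$\max_{n/2\le j\le n}\chi_j\le e^{-c_2n},\qquad\sup_{|\theta-\mu_k|\le\delta}\frac{\pi_n(y,M]}{\pi_n(\theta)}\le e^{-d_0n}.\tag{11}$$
Condition on such rewards. Put $J=\lceil d_0/c_2\rceil$, and fix $t>n\ge2JL$.

Consider the last $JL+1$ sweeps leading to $\theta_k(t)$, and divide the first $JL$ into $J$ blocks of length $L$. On $\{n_k(t)=n\}$, all their levels lie in $[n-JL,n]$. The probability that every block contains an inaccurate sweep at such a level is at most $(Le^{-c_2n})^J\le Ce^{-d_0n}$.

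Otherwise, by (P1), some block ends at a state $\theta$ within $\delta$ of $\mu_k$. There are boundedly many choices for this block and for the levels $j_1,\dots,j_l$ of the remaining sweeps. By (5), stationarity and $c\le\pi_{j+1}/\pi_j\le C$, each choice contributes at most
$$P_{j_1}\cdots P_{j_l}\big(\theta,(y,M]\big)\le C(n+1)\frac{\pi_n(y,M]}{\pi_n(\theta)}\le C(n+1)e^{-d_0n}$$
to the probability that $n_k(t)=n$ and $\theta_k(t)>y$.

Each level contains at most one pull. A union bound over $t$ therefore bounds the expected count by
$$\sum_n\min\big(1,\ Ce^{-cn}+CT(n+1)e^{-d_0n}\big)=(1+o(1))\frac{\log T}{d_0}.$$
Let $d_0\uparrow d(y-\mu_k)$. ∎

**Proof of Theorems 3(a), 3(b) and 1(b).** Take $\epsilon$ smaller than every positive gap. Each pull of a suboptimal arm either occurs in a low round or is counted in Lemma 7. For $s$ as in Lemma 6,
$$R(T)\le(1+o(1))\sum_{k:\Delta_k>0}\frac{\Delta_k\log T}{d(\Delta_k-\epsilon)}+CT^{1-sq}.$$
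For Theorem 3(a), take $s=1/q$, let $T\to\infty$ and then $\epsilon\to0$, and apply Fact 1. For Theorem 3(b), take $s$ slightly below $\rho$; the case $\rho=0$ is trivial. Theorem 2 says that $\rho(a,b)>1$ for $f_\alpha$, so Theorem 1(b) is a case of Theorem 3(a). ∎

**Remark 1.** Exact TS attains $C^*(\mu)$ for every regular $f$. With independent posterior draws, a geometric waiting time gives $\mathbb EU_n\le\mathbb EO_n\le Ce^{-cn}$, and this estimate used only (4). Lemma 7 follows directly from (11) and $\pi_n\le C(n+1)$.

### D. Regret Analysis: Lower Bound

**Proof of Theorem 3(c).**

*The tilted law.* Fix $a,b>0$, and put $s=\rho(a,b)$, $u=\mu_1-a$ and $v=u-b$. Since $\Gamma_s(a,b)=1$,
$$\tilde f(r)=f(r-\mu_1)\big(f(r-v)/f(r-u)\big)^s$$
is a probability density. Write $\tilde{\mathbb E}$ for expectation under it, and define
$$\ell(\theta)=\tilde{\mathbb E}\log\frac{f(r-\theta)}{f(r-u)}.$$
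Then $\ell(u)=0$. The number $\kappa=\ell(v)$ is the derivative of $\Gamma_s(a,b)$ in $s$ at $s=\rho(a,b)$, so $\kappa>0$.

By Fatou's lemma, $\ell(\theta)\to-\infty$ as $\theta\to-\infty$. Choose $u'<v$ with $\ell(u')\le0$. By translation invariance, $\kappa$ and $\mu_1-u'$ can be taken independent of $\mu_1$.

*The instances.* Fix $\eta\in(0,\kappa/4)$. Consider instances with $-M<u'$ and $u<\mu_2<\mu_1<M$, such that arm 2's prior gives $[-M,u')$ mass greater than $e^{-\eta}$. For all large $M$, these form a nonempty open set: take $\mu_1$ large. Put
$$n=\lceil q\log T/(\kappa-4\eta)\rceil.$$

Run the two chains independently under the prescribed actions "arm 1 in rounds $1,\dots,n$, and arm 2 afterwards". Define two events.

- $E_1$: $\theta_1(t)\in(u',u)$ for all $t\le T$.
- $E_2$: $\theta_2(t)<u'$ for $t\le n$, and $\theta_2(t)>u$ for $n<t\le T$.

On $E_1\cap E_2$, the prescribed actions are exactly those the algorithm chooses. Therefore
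$$R(T)\ge\Delta_2(T-n)\,\mathbb P(E_1)\,\mathbb P(E_2).\tag{12}$$

*Arm 2.* Its first $n$ samples are independent prior draws. They all lie below $u'$ with probability at least $e^{-\eta n}$.

Use (P1) and (P2) with $\delta=\mu_2-u$. By Lemma 5, choose a constant $j_0\ge1$ with $L\sum_{j\ge j_0}\mathbb E\chi_j\le1/2$. By Lemma 3, the next $j_0$ samples exceed $u$ with probability at least $c$, whatever the rewards.

All later samples exceed $u$ provided the last $\min(L,Q_t)$ sweeps of each round are accurate. Given the rewards and the past, this has probability at least $1-L\sum_{j\ge j_0}\chi_j$. Averaging over the rewards gives
$$\mathbb P(E_2)\ge ce^{-\eta n}.$$

*Arm 1 while it is played.* By Sard's theorem, $\ell$ has a regular value $\kappa'\in(\kappa-\eta,\kappa)$. Let $I\subset(u',u)$ be the closure of the component of $\{\ell>\kappa'\}$ that contains $v$.

Define $\bar m$ and $\mathcal M$ under $\tilde f$, so that $\mathcal M(\theta)=\theta+\ell'(\theta)/\bar m(\theta)$. Jensen's inequality applied to $f(z)/f(x)=\mathbb E_xe^{-W(z^2-x^2)/2}$ gives the usual EM bound
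$$\ell(\theta+h)\ge\ell(\theta)+h\ell'(\theta)-h^2\bar m(\theta)/2.$$
So $\ell>\ell(\theta)$ on the segment from $\theta$ to $\mathcal M(\theta)$, except at $\theta$ itself. At the endpoints of $I$, the derivative $\ell'$ is nonzero and points inward. Hence $\mathcal M$ maps $I$ into its interior. By compactness, sufficiently accurate sweeps preserve $I$. Fix such an accuracy.

Since $Q_t$ grows polynomially, Lemma 5 and (6) give a constant $j_1\ge1$ such that, for large $n$, the following holds with probability at least $1/2$ under $\tilde f$:
$$\sum_{j=j_1}^nQ_{j+1}\chi_j\le\frac12,\qquad\sup_{\theta\in\Theta}\Big|\frac1n\sum_{i\le n}\log\frac{f(r_i-\theta)}{f(r_i-u)}-\ell(\theta)\Big|\le\eta.\tag{13}$$
On this event, the likelihood ratio of the true law to the tilted law is at least $e^{-sn(\kappa+\eta)}$. So (13) has true probability at least $\frac12e^{-sn(\kappa+\eta)}$.

Condition on rewards satisfying (13). By Lemma 3, the first $j_1$ samples lie in $I$ with probability at least $c$. The remaining samples up to round $n$ then stay in $I$ with probability at least $1/2$.

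*Arm 1 while it is idle.* The chain now runs at level $n$ from some $\xi\in I$, for at most $2T^q$ sweeps. The first sweep stays in $I$ with probability at least $1/2$. By (5), the crossing bound of Lemma 3, and (13), the probability that a later sweep crosses $u$ or $u'$ is at most
$$CT^q(n+1)\,\frac{\pi_n(u)+\pi_n(u')}{\pi_n(\xi)}\le CT^q(n+1)e^{-n(\kappa-3\eta)}.$$
This tends to zero by the choice of $n$. Consequently
$$\mathbb P(E_1)\ge ce^{-sn(\kappa+\eta)}.$$

*Combining the bounds.* By (12), for all large $T$,
$$R(T)\ge c\,T^{\,1-q\,(s(\kappa+\eta)+\eta)/(\kappa-4\eta)}.$$
Choose $(a,b)$ with $s$ close to $\rho$, and then $\eta$ small, so that the exponent exceeds $1-q\rho-\zeta$. Then $R(T)/T^{1-q\rho-\zeta}\to\infty$ at every instance of the open set. This set has positive prior mass, so Fatou's lemma gives the same conclusion for the Bayes regret. ∎
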